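# Efficient Regression in Two-Way Arrays with Errors of Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

*Abstract:* Linear regression is considered for an $N\times T$ array, $N/T\to c\in(0,1]$, whose errors may be dependent in an unknown way along both rows and columns. Two settings are treated. In the first, the covariates are randomised (centred, independent and identically distributed, with four moments, and independent of the errors) and the error matrix is arbitrary. In the second, the covariates are fixed and arbitrary and the error law is orthogonally invariant. In both, the scaled singular values of the error matrix are assumed to have a limiting distribution $F$, on which nothing is imposed. A one-step estimator is obtained by adding a vanishing Cauchy contaminant to the residual singular values. Its standardised asymptotic variance is at most the reciprocal of the free Fisher information of $F$, which may be infinite. For every $F$ of finite information the bound is sharp, even for a statistician who knows a least favourable error law. With randomised covariates, it is also the exact minimax bound for normal errors whose row and column covariance matrices have unknown eigenvectors and eigenvalues bounded away from zero.

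*Key words and phrases:* Adaptive estimation, asymptotic efficiency, Cauchy kernel, free Fisher information, generalised least squares, panel data.

## 1. Introduction

Stein (1956) asked how much precision is lost when the error distribution of a model is unknown. For the slope of a linear model with independent and identically distributed errors, nothing is lost asymptotically (Bickel (1982), Koul and Susarla (1983), following Stone (1975)). Welsh (1991) gave an explicit estimator which achieves this whether the Fisher information is finite or infinite. He ordered the residuals, perturbed them by a small Cauchy variable, and integrated the perturbation out. Steigerwald (1992) and Drost, Klaassen and Werker (1997) treat errors built from independent innovations.

In a two-way array the main unknown is often the dependence itself. The estimators of Zellner (1962) and Parks (1967) estimate the covariance between rows and then use generalised least squares. They perform poorly when the number of rows is comparable to the number of columns (Beck and Katz (1995)), and do not exist when it is larger. The usual remedies assume a sparse covariance matrix (Bai, Choi and Liao (2021)) or a few factors (Bai (2009), Moon and Weidner (2018)). Without such assumptions, the number of nuisance parameters is of the same order as the number of observations, and they cannot all be estimated consistently.

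We determine the efficiency bound for this problem, in the two settings specified below, and construct an estimator which attains it. Singular values take the place of order statistics. Fisher information is replaced by the free Fisher information of Voiculescu (1993), in its rectangular form (see Benaych-Georges (2009)). In Welsh's construction the Cauchy law is one convenient choice among many. Here it yields an exact identity, and this identity removes all regularity conditions on the spectrum.

The closest earlier work concerns matrix denoising. Our score function is a smoothed form of the one in the rotationally invariant denoisers of Bun et al. (2016), Troiani et al. (2022) and Pourkamali and Macris (2024). Ledoit and Wolf (2022) use similar smoothing for covariance matrices. The information functional appears in the denoising risk under normal noise; see also Pourkamali, Barbier and Macris (2023). Jekel (2020) proved convergence of classical to free Fisher information for a class of convex matrix models. We know of no earlier result identifying free Fisher information as an attainable bound for a regression parameter.

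The observations form an $N\times T$ matrix
$$Y=X(\theta_0)+e,\qquad X(\theta)=\sum_{a=1}^p\theta_aX_a,$$
where $p$ is fixed and the matrices $X_a$ are observed. Transposing if necessary, take $N\le T$. Put $n=NT$, and let $N\to\infty$ with $c_n=N/T\to c\in(0,1]$.

Write $\langle A,B\rangle=\operatorname{tr}A'B$, $|A|^2=\langle A,A\rangle$, and $\|A\|$ for the operator norm. Let $X'X$ be the $p\times p$ matrix $(\langle X_a,X_b\rangle)$. Singular value decompositions are scaled as
$$A=T^{1/2}\sum_{i=1}^Ns_iu_iv_i',$$
and $F_A$ is the empirical distribution of $s_1,\dots,s_N$. A random matrix $e$ is *invariant* if $UeV'$ has the same law as $e$ for all orthogonal $U$ and $V$. We assume one of the following two conditions.

**(A)** The vectors $((X_1)_{it},\dots,(X_p)_{it})'$ are independent draws from a fixed law with mean zero, non-singular covariance $\Gamma$ and finite fourth moments. They are independent of $e$.

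**(B)** The $X_a$ are non-random and linearly independent, and $e$ is invariant.

In either case we also assume

**(C)** $F_n=F_e$ converges weakly, in probability, to a non-random distribution $F$ on $[0,\infty)$.

Under (A), $e$ may be non-random, and it may contain an intercept, row and column effects, and any number of factors. Under (B) there is no leverage condition. Neither condition allows covariates which are correlated with the errors, as the factor models cited above do.

The *free Fisher information* of $F$ is
$$\Phi=\Phi(F)=(1-c)^2\int s^{-2}\,dF(s)+\frac{\pi^2c^2}{3}\int_0^\infty f(s)^3\,ds\tag{1.1}$$
if $F$ has a density $f$, and $\Phi=\infty$ otherwise. The first term is omitted when $c=1$.

### 1.1. The estimator

For an odd function $\psi$, put $\psi(A)=T^{1/2}\sum_i\psi(s_i)u_iv_i'$. Let $\psi[x,y]=\{\psi(x)-\psi(y)\}/(x-y)$, with the derivative $\dot\psi(x)$ on the diagonal. Given $F$, let $\nu$ be its symmetrisation about zero, and define
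$$D(\psi;F)=(1-c)\int\psi[x,0]\,d\nu(x)+c\iint\psi[x,y]\,d\nu(x)d\nu(y),\qquad Q(\psi;F)=\int\psi^2dF.$$
With $k(x)=k_\gamma(x)=x/(x^2+\gamma^2)$, the smoothed score is
$$\psi_{F,\gamma}(x)=(1-c)k(x)+c\int\{k(x-s)+k(x+s)\}\,dF(s).\tag{1.2}$$
When these definitions are applied to some $F_A$, $c$ is replaced by $c_n$.

Let $\theta_n$ minimise $\sum_i\int_0^{s_i}\arctan(x)\,dx$, where the $s_i$ are the scaled singular values of $Y-X(\theta)$. This is a smooth version of the nuclear norm estimator of Moon and Weidner (2018). Let $R=Y-X(\theta_n)$, and choose $\gamma=\gamma_n$ so that
$$\gamma\to0,\qquad N\gamma^6\to\infty .$$
Set $\widehat\psi_n=\psi_{F_R,\gamma}$, $\widehat J_n=D(\widehat\psi_n;F_R)$ and $\widehat Q_n=Q(\widehat\psi_n;F_R)$. Lemma 2.1 shows that $\widehat J_n>0$. The estimator and its variance estimate are
$$\lambda_n=\theta_n+\widehat J_n^{-1}(X'X)^{-1}\big(\langle X_a,\widehat\psi_n(R)\rangle\big)_{a=1}^p,\qquad \widehat v_n=\widehat Q_n/\widehat J_n^{\,2}.\tag{1.3}$$
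They may be defined arbitrarily when $X'X$ is singular. Given $\theta_n$, they require one singular value decomposition and some finite sums. The estimator is regression equivariant.

**Theorem 1.** *Suppose that* (C) *and either* (A) *or* (B) *hold. Then*

i) $\widehat v_n\le\Phi^{-1}+o_p(1)$;

ii) *unless $F$ is the point mass at zero,*
$$\widehat v_n^{-1/2}(X'X)^{1/2}(\lambda_n-\theta_0)\xrightarrow{\mathcal D}N(0,\mathbf I);$$

iii) *if $\Phi=\infty$, then $(X'X)^{1/2}(\lambda_n-\theta_0)\xrightarrow{\rm P}0$.*

No rate of convergence is needed in (C). The next result shows that $\Phi$ cannot be improved. Suppose that $e$ has a density $\varphi_n$ with weak gradient $-\rho_n\varphi_n$, and let $I_n=n^{-1}E|\rho_n(e)|^2$ be the ordinary Fisher information per observation. Throughout, $Z$ is a matrix of independent standard normal variables.

**Theorem 2.** i) *Let $e$ be invariant, satisfy* (C), *and have $I_n<\infty$. Then $\liminf I_n\ge\Phi$. Suppose further that*
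$$I_n\to\Phi<\infty.\tag{1.4}$$
*Then for all non-random $B_n$ with $|B_n|\to b\in(0,\infty)$,*
$$\log\frac{\varphi_n(e-B_n)}{\varphi_n(e)}=\langle B_n,\rho_n(e)\rangle-\tfrac12b^2\Phi+o_p(1),\qquad \langle B_n,\rho_n(e)\rangle\xrightarrow{\mathcal D}N(0,b^2\Phi).\tag{1.5}$$
*Moreover, under* (A) *or* (B), $\widehat v_n\xrightarrow{\rm P}\Phi^{-1}$ *and* $(X'X)^{1/2}(\lambda_n-\theta_0)\xrightarrow{\mathcal D}N(0,\Phi^{-1}\mathbf I)$.

ii) *Condition* (1.4) *holds whenever* (C) *holds and $e=M+\sigma Z$, where $\sigma>0$ is fixed and $M$ is any invariant matrix independent of $Z$.*

iii) *For every $F$ with $\Phi(F)<\infty$, some sequence of invariant laws satisfies* (C) *and* (1.4).

Under (1.4), the model in which the error law is known is therefore locally asymptotically normal, and $\lambda_n$ is efficient in it. This is adaptation in Stein's sense. Part (ii) is essentially the formula for the optimal denoising risk in the papers cited above. We prove it because we need it without moment or support conditions on $M$.

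For errors which are not invariant, the consequence is a minimax theorem. Let $\ell\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. For a class $\mathcal E_n$ of error laws, let $\mathcal R_n(\widetilde\theta_n)$ be the supremum of $E\ell\{n^{1/2}(\widetilde\theta_n-\theta_0)\}$ over $\theta_0$ and $\mathcal E_n$.

**Theorem 3.** *Assume* (A), *and let $\mathcal E_n$ be either of the following classes.*

a) *All non-random matrices $e$ with $F_e$ within Lévy distance $\varepsilon_n$ of $F$, where $\Phi(F)<\infty$ and $\varepsilon_n\to0$ sufficiently slowly.*

b) *The laws of $U(M_n+\Sigma_n^{1/2}Z\Omega_n^{1/2})V'$, as $U$ and $V$ range over the orthogonal matrices. Here $M_n$, $\Sigma_n$ and $\Omega_n$ are given and non-random, the eigenvalues of the covariance matrices $\Sigma_n$ and $\Omega_n$ are bounded away from zero, and* (C) *holds.*

*Then $\Phi<\infty$ and, with $W\sim N(0,\Phi^{-1}\Gamma^{-1})$,*
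$$\lim\ \inf_{\widetilde\theta_n}\mathcal R_n(\widetilde\theta_n)=\lim\mathcal R_n(\lambda_n)=E\ell(W).$$

The infimum is over all estimators, including those which use $F$, $M_n$, $\Sigma_n$ and $\Omega_n$. The estimator $\lambda_n$ uses none of them. In the classical covariance model, the theorem gives the exact cost of not knowing the covariance matrix.

**Corollary.** *In case* (b), *let $M_n=0$ and let one covariance matrix be the identity. Let the eigenvalues of the other lie in a fixed compact subset of $(0,\infty)$ and have limiting distribution $H$. Put $I^*=\int\tau^{-1}dH(\tau)$, the information when the covariance is known. Then* (C) *holds, and $\Phi<I^*$ unless $H$ is a point mass. If $\Omega_n$ is the identity and $c<1$, then*
$$\Phi=(1-c)I^*+\frac{\pi^2c^2}{3}\int_0^\infty f^3.\tag{1.6}$$

We always have $\Phi^{-1}\le\int s^2dF$ (Section 2), so the bound is never worse than the variance of least squares. Like (1.3), however, it depends on the errors only through their spectrum. It takes no advantage of independent non-normal errors, for which Welsh's estimator remains the appropriate one.

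### 1.2. The derivation of the estimator

Given its singular values, an invariant matrix is uniformly distributed on its orbit $\{UeV'\}$. The volume of the orbit is proportional to
$$\prod_{i<j}|s_i^2-s_j^2|\prod_is_i^{T-N}.$$
This suggests choosing $\theta$ so that the residual matrix has a small orbit.

Let $z_1,\dots,z_{N+T}$ be the numbers $\pm s_i$ together with $T-N$ zeros. Apart from constants and $N$ terms, the logarithm of the volume is $\frac14\sum\log|z_j-z_l|$, summed over pairs with $z_j\ne z_l$. This criterion is singular wherever two singular values meet.

Following Welsh, add to each $z_j$ an independent Cauchy variable, of scale $\gamma/2$, and take the conditional expectation given the data. For a standard Cauchy variable $C$ we have $E\log|x+\gamma C|=\frac12\log(x^2+\gamma^2)$. Up to a constant, the criterion becomes
$$\tfrac18\sum_{j,l}\log\{(z_j-z_l)^2+\gamma^2\}.$$
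Its gradient at the matrix $A$ is $\psi_{F_A,\gamma}(A)$, and (1.3) is one scoring step for this criterion. The quantities $u_i'X_av_i$, attached to the ordered singular values, play the part of the covariates attached to the ordered residuals in Welsh's formula (1.7).

### 1.3. The main steps in the proofs

A score $\psi$ leads to the variance $Q/D^2$, which is at most $1/(2D-Q)$ when $2D>Q$. In Section 2 we evaluate $2D-Q$ exactly for the score (1.2). Its main term is a convex, translation invariant functional of $\nu$. Fine structure in $F_n$ can therefore only increase it, which gives Theorem 1(i).

Section 3 linearises the estimating function and shows that estimating the score from the residuals has a negligible effect. Theorem 1 is completed in Section 4.

Section 5 treats the likelihood. The difficulty is that an invariant law might carry extra information in the spacings between singular values. When the errors have a normal component, a monotonicity property of the true score excludes this. Letting the normal component vanish slowly then gives a least favourable law for each $F$.

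## 2. Properties of the Smoothed Spectral Distribution

From now on, $K$ is a finite constant whose value may change. Put $l(x)=\gamma/(x^2+\gamma^2)$. For real $x,y,z$, let $u=x-y$, $v=y-z$ and $w=z-x$, and define
$$\Pi=(u^2+\gamma^2)(v^2+\gamma^2)(w^2+\gamma^2),\qquad \alpha=\frac{\gamma^2(u^2+v^2+w^2)}{2\Pi},\qquad\beta=\frac{\gamma^4}{\Pi}.$$
Using $u+v+w=0$ and the common denominator $\Pi$, we find
$$\sum_{\rm cyc}k(x-y)k(x-z)=\alpha,\qquad\sum_{\rm cyc}l(x-y)l(x-z)=2\alpha+3\beta,\tag{2.1}$$
where the sums are over cyclic permutations of $(x,y,z)$. Symmetrising the Cauchy kernel over three points is a device of Melnikov (1995).

Since $l/\pi$ is a Cauchy density, $\iint\beta\,dy\,dz=\gamma(l*l*l)(0)=\pi^2/3$. The second identity in (2.1) then gives $\iint\alpha\,dy\,dz=\pi^2$. Let $\alpha_3,\beta_3$ be the integrals of $\alpha,\beta$ with respect to $\nu\times\nu\times\nu$. Let $\alpha_2,\beta_2$ be their integrals with respect to $\nu\times\nu\times\delta_0$.

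**Lemma 2.1.** *Let $J=D(\psi_{F,\gamma};F)$ and $Q=Q(\psi_{F,\gamma};F)$. For every $F$ and every $\gamma>0$,*
$$Q=\tfrac43c^2\alpha_3+2c(1-c)\alpha_2+(1-c)^2\int k^2d\nu,\tag{2.2}$$
$$2J-Q=4c^2\beta_3+6c(1-c)\beta_2+(1-c)^2\int\frac{x^2+2\gamma^2}{(x^2+\gamma^2)^2}\,d\nu>0.\tag{2.3}$$

**Proof.** We have $\psi_{F,\gamma}=k*m$, where $m=2c\nu+(1-c)\delta_0$. Expanding the square and using (2.1) and $\int k\,d\nu=0$ gives (2.2).

Since $(x+i\gamma)^{-1}=k(x)-il(x)$, the divided difference of $k(\cdot-z)$ is
$$h(x,y;z)=l(x-z)l(y-z)-k(x-z)k(y-z).$$
By (2.1), its cyclic sum is $\alpha+3\beta$. Now $J$ is the integral of $h$ with respect to $\nu\times\{c\nu+(1-c)\delta_0\}\times m$. Collecting terms by the number of factors $\delta_0$ gives
$$J=\tfrac23c^2(\alpha_3+3\beta_3)+c(1-c)(\alpha_2+3\beta_2)+(1-c)^2\int\frac{d\nu}{x^2+\gamma^2}.$$
Subtracting (2.2) from twice this expression gives (2.3). ∎

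**Lemma 2.2.** *Let $F_n\to F$ weakly, $c_n\to c$ and $\gamma_n\to0$, and let $J_n,Q_n$ be the corresponding values of $J,Q$. Then $\liminf(2J_n-Q_n)\ge\Phi(F)$.*

**Proof.** The functions $\zeta_x(t)=2^{-1/2}\exp(itx-\gamma|t|/2)$ in $L^2(\mathbf R)$ have inner products $l(x-y)$. Define the positive operator $\mathcal T_\nu=\int\zeta_x\zeta_x^*\,d\nu(x)$. Then
$$\beta_3(\nu)=\gamma\operatorname{tr}\mathcal T_\nu^3 .$$
The operator is linear in $\nu$, and translating $\nu$ conjugates it by a unitary operator. The triangle inequality for the Schatten 3-norm therefore gives $\beta_3(\nu*\kappa)\le\beta_3(\nu)$ for every probability measure $\kappa$.

Take $\kappa$ to be Cauchy with a fixed scale $\delta$. The densities $g_{n,\delta}$ of $\nu_n*\kappa$ are uniformly Lipschitz and converge pointwise to the density $g_\delta$ of $\nu*\kappa$. With $\beta^{(1)}$ denoting $\beta$ at $\gamma=1$,
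$$\beta_3(\nu_n)\ge\iiint\beta^{(1)}(0,y,z)\,g_{n,\delta}(x)\,g_{n,\delta}(x+\gamma_ny)\,g_{n,\delta}(x+\gamma_nz)\,dx\,dy\,dz .$$
By Fatou's lemma, $\liminf\beta_3(\nu_n)\ge(\pi^2/3)\int g_\delta^3$.

If $\liminf_{\delta\to0}\int g_\delta^3$ is finite, weak compactness in $L^3$ shows that $\nu$ has a density $g$, and that this lower limit is at least $\int g^3=\frac14\int_0^\infty f^3$. Hence the first term of (2.3) accounts for the second term of (1.1), and it diverges if $F$ has no density in $L^3$.

The last integrand in (2.3) is at least $(x^2+\delta^2)^{-1}$ once $\gamma_n\le\delta$. Letting $n\to\infty$ and then $\delta\to0$ accounts for the first term of (1.1). ∎

Let $\mathcal A$ be the linear span of $\arctan$ and of the functions $k_\gamma*m$, where $\gamma>0$ and $m$ is a finite symmetric measure. Its members are odd and bounded, with bounded continuous derivatives. The next lemma is the analogue of Huber's (1964) variational definition of Fisher information; compare Voiculescu (1998).

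**Lemma 2.3.** *For every $F$,*
$$\Phi(F)=\sup_{\psi\in\mathcal A}\{2D(\psi;F)-Q(\psi;F)\}.\tag{2.4}$$
*If $\Phi<\infty$, then $\mathcal A$ is dense in $L^2(F)$, and every bounded odd Lipschitz function $\chi$ satisfies*
$$D(\chi;F)^2\le\Phi\,Q(\chi;F).\tag{2.5}$$

**Proof.** By Lemma 2.2, the supremum is at least $\Phi$. We may therefore suppose that $\Phi<\infty$, so that $\nu$ has a density $g$.

Hölder's inequality gives $\alpha_3\le\pi^2\int g^3$. Also,
$$\alpha(x,y,0)\le\tfrac32(x^{-2}+y^{-2})\frac{\gamma^2}{(x-y)^2+\gamma^2},$$
so when $c<1$, dominated convergence gives $\alpha_2\to0$ as $\gamma\to0$. By (2.2), $\limsup_{\gamma\to0}Q(\psi_{F,\gamma};F)\le\Phi$.

Bounded convergence gives
$$\int\chi\psi_{F,\gamma}\,d\nu=(1-c)\int\chi k\,d\nu+c\iint\{\chi(x)-\chi(y)\}k(x-y)\,d\nu\,d\nu\ \longrightarrow\ D(\chi;F).\tag{2.6}$$
The Cauchy–Schwarz inequality now yields (2.5), and (2.5) completes the proof of (2.4).

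Finally, let $\chi\in L^2(F)$ be orthogonal to $\mathcal A$, and extend it to an odd function. The Cauchy transform of $\chi\,d\nu$ has zero real part on the upper half-plane and tends to zero along the imaginary axis. It therefore vanishes, and so does $\chi$. ∎

Taking multiples of $\gamma^2k_\gamma$ in (2.4) and letting $\gamma\to\infty$ gives $\Phi^{-1}\le\int s^2dF$.

## 3. Properties of $\widehat\psi_n$

A map $g$ of the $N\times T$ matrices into themselves is *equivariant* if $g(UAV')=Ug(A)V'$ for all orthogonal $U,V$. Its derivative at $A$ is written $dg_A$. Trace formulae of the following kind are familiar from unbiased risk estimation; see Candès, Sing-Long and Trzasko (2013).

**Lemma 3.1.** i) *Let $g$ be equivariant and continuously differentiable, and let $A$ have distinct positive singular values. Then $g(A)=T^{1/2}\sum g_iu_iv_i'$ for some numbers $g_i$. The operator $dg_A$ has $n-N$ orthogonal eigenvectors, with eigenvalues*
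$$\frac{g_i-g_j}{s_i-s_j},\quad\frac{g_i+g_j}{s_i+s_j}\quad(i<j),\qquad\frac{g_i}{s_i}\quad(T-N\text{ times for each }i).$$

ii) *For $\psi\in\mathcal A$, the map $A\mapsto\psi(A)$ is continuously differentiable. For all $A$ and $B$,*
$$\|d\psi_A\|\le\|\dot\psi\|_\infty,\qquad|n^{-1}\operatorname{tr}d\psi_A-D(\psi;F_A)|\le\|\dot\psi\|_\infty/T,\tag{3.1}$$
$$|\psi(A+B)-\psi(A)-d\psi_AB|\le\Lambda(\psi)T^{-1/2}|B|^2,\tag{3.2}$$
*where $\Lambda(\psi)$ is finite and depends only on $\psi$. One may take $\Lambda(k_\gamma*m)=m(\mathbf R)\gamma^{-3}$.*

**Proof.** i) We may take $A$ diagonal. The changes of sign of rows and columns which fix $A$ also fix $g(A)$, so $g(A)$ is diagonal. Differentiating the equivariance relation gives
$$dg_A(PA+AP^*)=Pg(A)+g(A)P^*$$
for any antisymmetric matrices $P$ and $P^*$ of orders $N$ and $T$. Taking $P=u_iu_j'-u_ju_i'$ and $P^*=\mp(v_iv_j'-v_jv_i')$ produces the eigenvectors $u_iv_j'\pm u_jv_i'$. Now complete the $v_j$ to an orthonormal basis. Taking $P=0$ and $j>N$ produces the eigenvectors $u_iv_j'$. The eigenvalues are as stated.

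ii) Let
$$\mathbf A=T^{-1/2}\begin{pmatrix}0&A\\A'&0\end{pmatrix},$$
and define $\mathbf B$ in the same way. In the usual functional calculus for symmetric matrices, $T^{-1/2}\psi(A)$ is the upper right block of $\psi(\mathbf A)$.

The matrix $k_\gamma(\mathbf A-a)$ is the real part of $\mathbf G=(\mathbf A-a+i\gamma)^{-1}$. If $\widetilde{\mathbf G}$ is the same resolvent for $\mathbf A+\mathbf B$, then
$$\widetilde{\mathbf G}-\mathbf G+\mathbf{GBG}=\mathbf{GBGB}\widetilde{\mathbf G},$$
which has Frobenius norm at most $\gamma^{-3}\|\mathbf B\||\mathbf B|$. Integrating over $a$ proves continuous differentiability and (3.2) for $k_\gamma*m$. The formula $\arctan x=\int_1^\infty k_y(x)\,dy$ does the same for $\arctan$.

When the $s_i$ are distinct and positive, the remaining $N$ eigenvectors of $d\psi_A$ are the $u_iv_i'$, with eigenvalues $\dot\psi(s_i)$. Thus every eigenvalue is a divided difference of $\psi$, and
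$$\operatorname{tr}d\psi_A-nD(\psi;F_A)=\tfrac12\sum_i\{\dot\psi(s_i)-\psi(s_i)/s_i\}.$$
This gives (3.1), which extends to all $A$ by continuity. ∎

We next put (A) and (B) in a common form. By a linear change of parameter, assume that $\Gamma=\mathbf I$ under (A) and $X'X=n\mathbf I$ under (B). In both cases $n^{-1}X'X=\mathbf I+O_p(n^{-1/2})$.

Under (B), let $U$ and $V$ be independent Haar orthogonal matrices, independent of $e$. The error matrix $UeV'$ has the same law as $e$, and (1.3) is unchanged when $Y$ and the $X_a$ are rotated together. We may therefore keep $e$ and replace each $X_a$ by $U'X_aV$. For the rest of this section and in Section 4, the design is then random and independent of $e$ in both cases.

We use two facts about a Haar orthogonal matrix $U$ of order $d\ge3$.

- If $|A|^2=d$, then $\operatorname{tr}AU$ is within $2\sqrt3/(d-1)$ of $N(0,1)$ in total variation (Meckes (2008)).
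- Given $\det U$, a function of $U$ with Lipschitz constant $L$ in the Frobenius norm has variance at most $KL^2/d$ (Meckes (2019), Chapter 5).

**Lemma 3.2.** *For a non-random matrix $A$ and a non-random linear operator $\mathcal L$ on the $N\times T$ matrices,*

i) $E\langle X_a,A\rangle^2=|A|^2$;

ii) $E\{n^{-1}\langle X_a,\mathcal LX_b\rangle-\delta_{ab}n^{-1}\operatorname{tr}\mathcal L\}^2\le K\|\mathcal L\|^2/N$;

iii) *if $\|A\|/|A|\to0$, then $(\langle X_a,A\rangle/|A|)_{a=1}^p\xrightarrow{\mathcal D}N(0,\mathbf I)$.*

**Proof.** In both cases $E(X_a)_{it}(X_b)_{js}=\delta_{ab}\delta_{ij}\delta_{ts}$. Under (B) this also holds given $\det U$ and $\det V$. This proves (i) and identifies the mean in (ii).

Under (A), the fourth moment condition bounds the variance of $\langle X_a,\mathcal LX_b\rangle$ by $K\operatorname{tr}\mathcal L'\mathcal L\le Kn\|\mathcal L\|^2$. Part (iii) is Lindeberg's theorem, since no entry of $A$ exceeds $\|A\|$ in absolute value.

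Under (B), $n^{-1}\langle X_a,\mathcal LX_b\rangle$ has Lipschitz constant $2\|\mathcal L\|$ in each of $U$ and $V$, which gives (ii). For (iii), let $B$ be the unrotated matrix $X(t)$, where $|t|=1$. Given $V$, the variable $\langle U'BV,A\rangle/|A|$ is within $K/N$ in total variation of $N(0,\omega^2)$, where
$$\omega=|AV'B'|/(N^{1/2}|A|).$$
We have $E(\omega^2\mid\det V)=1$, and $\omega$ has Lipschitz constant at most $T^{1/2}\|A\|/|A|$. Hence $\omega\to1$ in probability, and the Cramér–Wold device completes the proof. ∎

Let $\psi\in\mathcal A$ be allowed to depend on $e$. Conditioning on $e$ and combining Lemmas 3.1 and 3.2, we obtain, uniformly for bounded $t$,
$$n^{-1/2}\langle X_a,\psi(e-n^{-1/2}X(t))\rangle=n^{-1/2}\langle X_a,\psi(e)\rangle-D(\psi;F_n)t_a+O_p\Big(\frac{\|\dot\psi\|_\infty+\Lambda(\psi)}{N^{1/2}}\Big).\tag{3.3}$$

**Lemma 3.3.** $n^{1/2}(\theta_n-\theta_0)=O_p(1)$.

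**Proof.** The function $A\mapsto T\sum_i\int_0^{s_i}\arctan$ has gradient $\arctan(A)$. By the proof of Lemma 3.1, the eigenvalues of its Hessian are at least $(1+\max s_i^2)^{-1}$. It is thus strictly convex, and it tends to infinity with $|A|$.

Apply (3.3) with $\psi=\arctan$. The first term on the right is $O_p(1)$, and $D(\arctan;F_n)\to D(\arctan;F)>0$ in probability. For large $K$, the gradient of the criterion in $t=n^{1/2}(\theta-\theta_0)$ therefore points outwards on the whole sphere $|t|=K$, with probability close to one. On that event the minimiser lies inside the sphere. ∎

Let $\psi_n=\psi_{F_n,\gamma}$, $J_n=D(\psi_n;F_n)$ and $Q_n=Q(\psi_n;F_n)$. These depend only on the singular values of $e$. Since $|k^{(j)}|\le j!\,\gamma^{-j-1}$,
$$\|\psi_n\|_\infty\le2\gamma^{-1},\qquad J_n\le\|\dot\psi_n\|_\infty\le2\gamma^{-2},\qquad\Lambda(\psi_n)\le2\gamma^{-3}.\tag{3.4}$$

**Lemma 3.4.** *The quantities $\widehat J_n-J_n$, $\widehat Q_n-Q_n$ and $n^{-1/2}\langle X_a,\widehat\psi_n(R)-\psi_n(R)\rangle$ are all $O_p(\gamma^{-3}n^{-1/2})$.*

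**Proof.** Let $\widehat s_j$ and $s_j$ be the ordered scaled singular values of $R$ and $e$. By Lemma 3.3, $|R-e|=O_p(1)$. Mirsky's (1960) inequality, $T\sum(\widehat s_j-s_j)^2\le|R-e|^2$, gives
$$\eta_n:=N^{-1}\sum_j|\widehat s_j-s_j|=O_p(n^{-1/2}).$$
The kernels $h(x,y;z)$ and $k(x-y)k(x-z)$, whose integrals are $J$ and $Q$, have partial derivatives bounded by $K\gamma^{-3}$. The first two claims follow.

The derivative of $\widehat\psi_n-\psi_n$ is bounded by $4\gamma^{-3}\eta_n$. By (3.1), we may thus replace the argument $R$ by $e$ in the third quantity, with an error of the stated order. Put
$$\kappa_y(x)=k(x-y)+k(x+y),\qquad w(y)=n^{-1/2}\langle X_a,\kappa_y(e)\rangle .$$
Then
$$n^{-1/2}|\langle X_a,\widehat\psi_n(e)-\psi_n(e)\rangle|=T^{-1}\Big|\sum_j\{w(\widehat s_j)-w(s_j)\}\Big|\le\eta_n\|\dot w\|_\infty .$$
By Lemma 3.2(i), $E\|w^{(j)}\|_2^2\le4\|k^{(j)}\|_2^2=K\gamma^{-2j-1}$ for $j=1,2$, where the norms are those of $L^2(\mathbf R)$. Hence
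$$\|\dot w\|_\infty^2\le2\|\dot w\|_2\|\ddot w\|_2=O_p(\gamma^{-4}),$$
which proves the third claim. ∎

## 4. Properties of $\lambda_n$

**Proof of Theorem 1.** Put $v_n=Q_n/J_n^2$. Since $(J_n-Q_n)^2\ge0$, we have $v_n\le1/(2J_n-Q_n)$. Applying Lemma 2.2 along almost surely convergent subsequences gives
$$v_n\le\Phi^{-1}+o_p(1).\tag{4.1}$$
As $\Phi>0$, the same lemma shows that $J_n$ is bounded away from zero in probability. By Lemma 3.4, $\widehat J_n/J_n\to1$ and $\widehat v_n-v_n\to0$ in probability. This proves (i).

Let $t=n^{1/2}(\theta_n-\theta_0)$ and $S_n=n^{-1/2}(\langle X_a,\psi_n(e)\rangle)_{a=1}^p$. Then $E(|S_n|^2\mid e)=pQ_n\le4p\gamma^{-2}$. From (1.3), (3.3), (3.4), Lemma 3.4 and $N\gamma^6\to\infty$,
$$\begin{aligned}\widehat J_n\,n^{1/2}(\lambda_n-\theta_0)&=\widehat J_nt+\{\mathbf I+O_p(n^{-1/2})\}\{S_n-J_nt+o_p(1)\}\\&=S_n+o_p(1).\end{aligned}\tag{4.2}$$
Since $E(|S_n/J_n|^2\mid e)=pv_n$, part (iii) follows from (4.1).

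Now suppose that $F\ne\delta_0$, so that $\nu$ is not a point mass. The equality in (2.6) holds for every distribution. Using it for $F_n$, with $\chi=\arctan$ and $\gamma\le1$, gives
$$\frac\pi2Q_n^{1/2}\ge c_n\iint(\arctan x-\arctan y)\,k_1(x-y)\,d\nu_n(x)\,d\nu_n(y).$$
The right side has a positive limit, so $Q_n$ is bounded away from zero in probability. It follows that $\widehat Q_n/Q_n\to1$ in probability, and that
$$\|\psi_n(e)\|/|\psi_n(e)|\le2\gamma^{-1}(NQ_n)^{-1/2}\xrightarrow{\rm P}0 .$$
By Lemma 3.2(iii), the conditional law of $Q_n^{-1/2}S_n$ given $e$ converges in probability to $N(0,\mathbf I)$. Together with (4.2), this proves (ii). ∎

The last convergence is conditional on $e$, which gives slightly more. If $F\ne\delta_0$ and $v_n\xrightarrow{\mathcal D}v$ along a subsequence, then along that subsequence
$$(X'X)^{1/2}(\lambda_n-\theta_0)\xrightarrow{\mathcal D}v^{1/2}W_0,\tag{4.3}$$
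where $v\le\Phi^{-1}$ and $W_0\sim N(0,\mathbf I)$ is independent of $v$.

## 5. Properties of the Likelihood

We use the convolution and asymptotic minimax theorems (van der Vaart and Wellner (1996), Section 3.11). In a locally asymptotically normal model with information matrix $\mathcal I$, they state the following. The limit law of a regular estimator has $N(0,\mathcal I^{-1})$ as a convolution factor. The limiting maximum risk of any estimator is at least the expected loss under $N(0,\mathcal I^{-1})$.

**Proof of Theorem 2(i).** For $\psi\in\mathcal A$, integration by parts gives $E\langle\rho_n(e),\psi(e)\rangle=E\operatorname{tr}d\psi_e$. By (3.1) and (C),
$$n^{-1}E|\rho_n(e)-\psi(e)|^2=I_n-2D(\psi;F)+Q(\psi;F)+o(1).\tag{5.1}$$
The left side is non-negative, so (2.4) gives $\liminf I_n\ge\Phi$.

Now assume (1.4), and fix $0<\varepsilon<\Phi^{1/2}$. By (2.4), we can choose $\psi$ so that the limit of (5.1) is less than $\varepsilon^2$. The Cauchy–Schwarz and triangle inequalities then give
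$$|D(\psi;F)-\Phi|\le\varepsilon\Phi^{1/2},\qquad|Q(\psi;F)^{1/2}-\Phi^{1/2}|\le\varepsilon .$$
Write $B=B_n$ and $\mu=b^2\Phi$, and define
$$\Delta(A)=\langle B,\rho_n(A)\rangle,\qquad S(A)=\langle B,\psi(A)\rangle,\qquad\dot S(A)=\langle B,d\psi_AB\rangle .$$
The matrix $\rho_n(e)-\psi(e)$ is invariant. So Lemma 3.2, applied with the single regressor $n^{1/2}B/|B|$, shows that at $A=e$,
$$\limsup E(S-\Delta)^2\le b^2\varepsilon^2,\qquad\limsup E|\dot S-\mu|\le b^2\varepsilon\Phi^{1/2},\qquad S\xrightarrow{\mathcal D}N(0,b^2Q(\psi;F)).\tag{5.2}$$
Since $\varepsilon$ is arbitrary, $\Delta\xrightarrow{\mathcal D}N(0,\mu)$.

For the likelihood expansion, let $\chi:\mathbf R\to[0,1]$ be smooth, compactly supported and equal to one on $[-L,L]$. For $0\le r\le1$, define
$$a_r=\exp(rS-r^2\mu/2),\qquad w_r=a_r\,\chi(S-r\mu),\qquad q_r(A)=(\varphi_nw_r)(A-(1-r)B).$$
The map $r\mapsto q_r$ is continuously differentiable in $L^1$. Its derivative is the translate by $(1-r)B$ of
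$$\varphi_n\big[(S-\Delta)w_r+(\dot S-\mu)\{rw_r+a_r\dot\chi(S-r\mu)\}\big].$$
Both $w_r$ and $a_r\dot\chi(S-r\mu)$ are bounded by a constant which depends only on $\chi$ and $\mu$. Thus (5.2) gives $\limsup\|q_1-q_0\|_1\le K_\chi\varepsilon$. Also $\|q_0-\varphi_n(\cdot-B)\|_1\le P(|S|>L)$. Therefore
$$\limsup E\Big|\frac{\varphi_n(e-B)}{\varphi_n(e)}-\exp(S-\mu/2)\chi(S-\mu)\Big|\le K_\chi\varepsilon+K/L^2,$$
where $K$ does not depend on $\varepsilon$ or $L$. Choosing $L$ large and then $\varepsilon$ small, and using (5.2) again, shows that the likelihood ratio is $\exp(\Delta-\mu/2)+o_p(1)$. This proves (1.5).

Under (B), take $B_n=X((X'X)^{-1/2}t)$. By (1.5), the model with known $\varphi_n$ is locally asymptotically normal, with information $\Phi\mathbf I$ for $t$. The estimator $\lambda_n$ is equivariant and hence regular. The convolution theorem applied to (4.3) gives $Ev\ge\Phi^{-1}$, so $v=\Phi^{-1}$ almost surely. Thus $v_n\to\Phi^{-1}$ in probability. Since $v_n$ does not involve the design, this also holds under (A). The remaining assertions follow from $\widehat v_n-v_n=o_p(1)$ and Theorem 1. ∎

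**Proof of Theorem 2(ii).** The density of $e$ is smooth and positive. Differentiating it gives
$$\rho_n(e)=\sigma^{-1}E(Z\mid e),\qquad d(\rho_n)_e=\sigma^{-2}\,\mathrm{Id}-\sigma^{-4}\operatorname{Cov}(M\mid e).\tag{5.3}$$
Hence $I_n\le\sigma^{-2}$. By part (i), $\Phi\le\sigma^{-2}$, so $F$ has no atoms. By Lemma 2.3, there is a $\xi\in L^2(F)$ with $\int\xi^2dF=\Phi$ and $D(\psi;F)=\int\xi\psi\,dF$ for all $\psi\in\mathcal A$.

The map $\rho_n$ is equivariant, and the singular values of $e$ are almost surely distinct and positive. By Lemma 3.1(i), we can write
$$\rho_n(e)=T^{1/2}\sum_ir_n(s_i)u_iv_i',$$
where the random function $r_n$ is linear between consecutive $s_i$ and constant outside their range. We establish three properties of $r_n$.

First, no eigenvalue of the derivative in (5.3) exceeds $\sigma^{-2}$. By Lemma 3.1(i), the function $s\mapsto s/\sigma^2-r_n(s)$ is therefore non-decreasing.

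Second, $\|r_n\|_\infty\le E(\|Z\|\mid e)/(\sigma T^{1/2})$. Davidson and Szarek (2001) give $P(\|Z\|>2T^{1/2}+x)\le\exp(-x^2/2)$, so
$$E(\|r_n\|_\infty-2/\sigma)_+^2\to0.\tag{5.4}$$

Third, every Lipschitz map $g$ satisfies the second-order Stein inequality (see Bellec and Zhang (2021)),
$$E\{\langle Z,g(Z)\rangle-\operatorname{tr}dg_Z\}^2\le E|g(Z)|^2+E\operatorname{tr}(dg_Z'dg_Z).$$
Apply it, given $M$, to $g(Z)=\psi(M+\sigma Z)$. The right side is $O(n)$. Conditioning on $e$ and dividing by $\sigma n$ yields
$$\int r_n\psi\,dF_n=D(\psi;F_n)+o_p(1)\xrightarrow{\rm P}\int\xi\psi\,dF,\qquad\psi\in\mathcal A.\tag{5.5}$$

Every subsequence has a further subsequence along which, almost surely, $F_n\to F$, $\limsup\|r_n\|_\infty\le2/\sigma$, and (5.5) holds on a countable subset of $\mathcal A$ that is dense in $L^2(F)$. Fix such an outcome.

By Helly's theorem, any subsequence of these $r_n$ has a further subsequence converging to a bounded function $r$ at its continuity points. Monotonicity gives $r_n(y_n)\to r(y)$ whenever $y_n\to y$ and $y>0$ is such a point. The other points form a countable set, which is $F$-null. Hence
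$$\int r_n\psi\,dF_n\to\int r\psi\,dF,\qquad\int r_n^2\,dF_n\to\int r^2\,dF.$$
By (5.5), $r=\xi$ almost everywhere with respect to $F$. It follows that $\int r_n^2dF_n\to\Phi$ in probability. These variables are uniformly integrable by (5.4), and their expectations are the $I_n$. ∎

**Proof of Theorem 2(iii).** Choose non-random matrices $A_n$ with distinct positive singular values and $F_{A_n}\to F$. Put $e=UA_nV'+\sigma Z$, where $U$ and $V$ are Haar matrices and $U,V,Z$ are independent.

For fixed $\sigma$, $F_e$ converges weakly in probability to a non-random limit $F_\sigma$. This is the theorem of Dozier and Silverstein (2007), which needs no condition on $A_n$ beyond convergence of $F_{A_n}$. Each scaled singular value moves by at most $\sigma\|Z\|/T^{1/2}$, so $F_\sigma$ is within Lévy distance $2\sigma$ of $F$. We claim that
$$\Phi(F_\sigma)\le\Phi(F).\tag{5.6}$$
This is a weak form of the free Stam inequality of Voiculescu (1998). We prove it directly in the rectangular case.

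Fix $\psi\in\mathcal A$ and let $g(A)=E\psi(A+\sigma Z)$. This map is equivariant and continuously differentiable, with $\|dg_A\|\le\|\dot\psi\|_\infty$ and $\|g(A)\|\le T^{1/2}\|\psi\|_\infty$. By Lemma 3.1(i), its coefficients at $A_n$ satisfy $|g_i-g_j|\le\|\dot\psi\|_\infty|s_i-s_j|$. Comparing $g$ at $A_n$ and at $(\mathbf I-2u_iu_i')A_n$ gives $|g_i|\le\|\dot\psi\|_\infty s_i$. Hence $g(A_n)=\chi_n(A_n)$ for odd functions $\chi_n$ which are uniformly bounded and uniformly Lipschitz.

Along a subsequence, $\chi_n\to\chi$ locally uniformly. The divided differences of $\chi_n$ are bounded, and they converge locally uniformly off the diagonal. The trace of $dg_{A_n}$ differs from the sum of the eigenvalues in Lemma 3.1(i) by at most $N\|\dot\psi\|_\infty$. Since $F$ has no atoms,
$$D(\psi;F_\sigma)=\lim n^{-1}E\operatorname{tr}d\psi_{A_n+\sigma Z}=\lim n^{-1}\operatorname{tr}dg_{A_n}=D(\chi;F).$$
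Jensen's inequality gives $Q(\chi;F)=\lim n^{-1}|g(A_n)|^2\le Q(\psi;F_\sigma)$. By (2.5),
$$2D(\psi;F_\sigma)-Q(\psi;F_\sigma)\le2D(\chi;F)-Q(\chi;F)\le\Phi(F),$$
and (5.6) follows from (2.4).

By part (ii), $I_n\to\Phi(F_\sigma)\le\Phi(F)$ for each fixed $\sigma$. If $\sigma=\sigma_n\to0$ slowly enough, then (C) holds with limit $F$, and $\limsup I_n\le\Phi(F)$. Part (i) gives the reverse inequality. ∎

**Proof of Theorem 3.** In case (a), take the laws of Theorem 2(iii). If $\varepsilon_n\to0$ slowly enough, they give the class probability tending to one.

In case (b), give $U$ and $V$ independent Haar distributions. We have $\Omega_n\otimes\Sigma_n\ge\sigma^2\mathbf I$ for some fixed $\sigma>0$. The resulting mixture therefore has the form in Theorem 2(ii), and $\Phi<\infty$.

In both cases, the maximum risk over $\mathcal E_n$ is at least the risk under the invariant law, apart from a term $o(1)$ in case (a). Apply (1.5), conditionally on the design, with $B_n=n^{-1/2}X(t)$. It shows that the model with this law is locally asymptotically normal with information $\Phi\Gamma$. The asymptotic minimax theorem gives the lower bound $E\ell(W)$.

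For the upper bound, take any sequence of parameter values and of laws in $\mathcal E_n$. Condition (C) holds along it. By (4.3), every limit point of the risk of $\lambda_n$ has the form $E\ell(v^{1/2}\Gamma^{-1/2}W_0)$ with $v\le\Phi^{-1}$. This is at most $E\ell(W)$, because $\ell$ is non-decreasing along rays from the origin. ∎

**Proof of the Corollary.** Condition (C) follows from Silverstein (1995). Suppose that $\Omega_n=\mathbf I$; the strict inequality in the other case follows by transposing the argument.

In the Haar mixture, put $\Sigma=U\Sigma_nU'$. Then $\rho_n(e)=E(\Sigma^{-1}e\mid e)$, so $\Xi=\Sigma^{-1}e-\rho_n(e)$ satisfies
$$n^{-1}E|\Xi|^2=N^{-1}\operatorname{tr}\Sigma_n^{-1}-I_n\to I^*-\Phi .$$
By Lemma 3.1(i), $\rho_n(e)e'$ is symmetric. Hence
$$C_n:=\Sigma^{-1}ee'-ee'\Sigma^{-1}=\Xi e'-e\,\Xi',\qquad|C_n|\le2\|e\||\Xi|.$$
In an eigenbasis of $\Sigma$, with eigenvalues $\tau_i$,
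$$E|C_n|^2=T\sum_{i\ne j}(\tau_i^{-1}-\tau_j^{-1})^2\tau_i\tau_j .$$
This is of exact order $N^3$ unless $H$ is a point mass. We have $\|e\|^2\le KT$ outside an event of exponentially small probability, and $E|C_n|^4$ grows only polynomially. Thus $\liminf n^{-1}E|\Xi|^2>0$, and $\Phi<I^*$.

Finally, by Silverstein (1995), the transform $m(z)=\int(s^2-z)^{-1}dF(s)$ satisfies
$$m(z)=\int\frac{dH(\tau)}{\tau\{1-c-czm(z)\}-z},\qquad z<0 .$$
When $c<1$, finiteness of $\Phi$ makes $m(0-)$ finite. Letting $z\uparrow0$ gives $\int s^{-2}dF=I^*/(1-c)$, and (1.6) follows from (1.1). ∎
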